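\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\ZZ}{\mathfrak Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\SSS}{\mathcal S}
\newcommand{\cc}{\mathfrak c}
\newcommand{\g}{\mathfrak g}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Universal approximation by frozen neural networks in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

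\begin{document}

\begin{abstract}
We study continuous-depth neural networks in which every weight is frozen. The state consists of infinitely many undamped oscillators with frequencies tending to infinity. They are coupled through neurons with a Lipschitz activation of sigmoid or rectifier type. Only the running time and a bias signal can be chosen, and the signal takes values in a finite dimensional space containing the constants. We give a necessary and sufficient condition for the input-output maps to approximate every continuous operator on the state space, uniformly on compact sets. A single neuron with a scalar bias is universal exactly when the frequencies are simple and the neuron is coupled to every mode. No system of this form with a finite dimensional state is universal. As an application, on every closed connected Riemannian manifold, a Klein--Gordon equation with such a nonlinearity and a generic nonnegative coefficient is universal when driven by one spatially uniform force. The coefficient may be supported in an arbitrarily small ball.
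\end{abstract}

\maketitle

\section{Introduction}

By the universal approximation theorem, linear combinations of the neurons $x\mapsto\rho(a^\top x+b)$ approximate every continuous function on a compact subset of $\R^n$, provided that $\rho$ is continuous and not a polynomial; see Cybenko \cite{Cy} and Leshno {\it et al.} \cite{LLPS}. Benth, Detering and Galimberti \cite{BDG} proved a version for a Fr\'echet space $\X$. Their layers are maps $x\mapsto\sigma(Ax+b)$ with an activation $\sigma:\X\to\X$, the simplest example being
\begin{equation}\label{eq:rankone}
\sigma(x)=\rho(\psi(x))\,z,\qquad \psi\in\X',\ z\in\X .
\end{equation}
They motivate this definition by viewing a deep network as a controlled differential equation on $\X$. Their proof, however, chooses the weights after the target is known, and it needs operators $A$ that turn $\psi$ into an arbitrary linear form. An evolution equation that is given to us, for instance by a physical medium, offers no such freedom. Its weights are frozen, and we can only feed it a signal.

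In this paper we determine when a frozen system of oscillators is nevertheless universal. We consider
\begin{equation}\label{eq:net}
\ddot q(t)+\Lambda^2q(t)+W^*\rho\big(Wq(t)+b(t)\big)=0
\end{equation}
on an infinite dimensional Hilbert space $\HH$. The positive definite operator $\Lambda$ has compact resolvent. The bounded operator $W:\HH\to L^2(\Omega)$ holds the weights of a family of neurons indexed by $\Omega$, and $\rho$ is a Lipschitz activation of sigmoid or rectifier type. The bias $b(t)$ lies in a fixed finite dimensional space of functions on $\Omega$ that contains the constants, and it may be a single real number. The input is the initial state $(q(0),\dot q(0))$ and the output is the state at a time $T$. We call the system {\em universal} if these input-output maps approximate every continuous operator on every compact set of states. Only $T$ and $b$ may depend on the target, and the same signal must serve all inputs.

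There are two evident obstructions. The oscillators may split into two groups that no neuron connects. Or the system started at rest may be trapped in a proper subspace, as happens when the medium and the bias share a symmetry. Our main result, Theorem~\ref{thm:main}, says that there are no others. The criterion is the same for all activations in our class, and it requires no non-resonance condition on the frequencies. In particular, one frozen neuron of the form \eqref{eq:rankone} with a scalar bias is universal if and only if the frequencies are simple and the neuron is coupled to every mode.

Infinite dimension is essential. The flow of \eqref{eq:net} is Hamiltonian, so in finite dimensions it preserves volume and cannot approximate even a constant map on a ball. A compact set in infinite dimensions is thin in the high modes, and we use these modes to dispose of unwanted information. For a given target and tolerance finitely many modes suffice. This leads to ordinary recurrent networks in which only the bias is trained.

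The theorem applies to nonlinear waves. Let $M$ be a closed connected Riemannian manifold. For a generic coefficient $c\geq0$, which may be supported in an arbitrarily small ball, we show that
\[
\partial_t^2u-\Delta u+u+c(x)\rho(u)=\theta(t)
\]
is universal on $H^1(M)\times L^2(M)$. Thus one real function of time programs a fixed medium to carry out any continuous transformation of a compact family of waves, to any accuracy. The results are qualitative: we obtain no upper bound on the running time or on the size of the signal.

{\bf Related literature:} The description of deep networks as control systems was proposed by E \cite{E}. In finite dimensions, Cuchiero, Larsson and Teichmann \cite{CLT} showed that five fixed vector fields interpolate any finite training set. Agrachev and Sarychev \cite{AS22} and Li, Lin and Shen \cite{LLS} proved approximation theorems on compact sets. For operators, Chen, He and Tai \cite{CHT} obtain universality of neural flows with trained weights and trained input and output maps. The neural oscillators of Lanthaler, Rusch and Mishra \cite{LRM} also have trained weights. Williams {\it et al.} \cite{Wi} train only biases, but they use a growing number of neurons, each with its own bias. Wave media and single neurons with delay loops have been proposed as hardware for learning by Hughes {\it et al.} \cite{Hu} and Stelzer {\it et al.} \cite{St}. There the medium or the feedback gains are trained.

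Classical controllability is the case of a single input, so that the control may depend on the initial state. For this problem see Sontag and Sussmann \cite{SS} on recurrent networks, Dehman, Lebeau and Zuazua \cite{DLZ} on semilinear waves, and Agrachev and Sarychev \cite{AS05} and Glatt-Holtz, Herzog and Mattingly \cite{GHM} on forcing by finitely many modes. We know of no earlier universality criterion for a frozen infinite dimensional network.

Several ideas in the proof are borrowed. Enlarging the set of available vector fields by convexity, conjugation and recurrence is the saturation method of Jurdjevic and Kupka; see \cite{Ju,GHM}. Resonant averaging is used for bilinear Schr\"odinger equations by Boscain {\it et al.} \cite{BCCS}, and Bedrossian and Punshon-Smith \cite{BP} separate modes with diagonal elements of a Lie algebra. That simple Hamiltonians generate all others in finite dimensions appears in Lloyd and Braunstein \cite{LB} and Berger and Turaev \cite{BT}. The erasure step is an explicit instance of the flexibility of symplectic embeddings; see Gromov \cite{Gr} and the wrapping constructions in Schlenk \cite{Sc}.

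The paper is organised as follows. Section~\ref{sec:abstract} states and proves the criterion and treats a single neuron. Section~\ref{sec:general} extends the result to maps between other spaces. Section~\ref{sec:finite} passes to finite dimensional networks, and Section~\ref{sec:wave} deals with the wave equation.

\section{An abstract approximation result}\label{sec:abstract}

Let $\HH$ be a real, separable, infinite dimensional Hilbert space. Let $\Lambda$ be self-adjoint and positive definite with compact resolvent. Its distinct eigenvalues are $0<\lambda_1<\lambda_2<\cdots$, and $P_k$ is the orthogonal projection onto the $k$th eigenspace. We put
\[
\Pi_N=P_1+\dots+P_N,\qquad \HH^N=\Pi_N\HH,\qquad \HH_\fin=\bigcup_N\HH^N .
\]
The state space is
\[
\X=D(\Lambda)\times\HH,\qquad \norm{(q,p)}^2=\norm{\Lambda q}^2+\norm p^2 ,
\]
with subspaces $\X^N=\HH^N\times\HH^N$ and $\X_\fin=\HH_\fin\times\HH_\fin$. The operator $\A(q,p)=(p,-\Lambda^2q)$ generates a group of isometries $U_t$ of $\X$.

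Let $(\Omega,m)$ be a finite measure space and $W:\HH\to L^2(m)$ a bounded operator. Let $E\subset L^2(m)$ be a finite dimensional subspace containing the constants. For a Lipschitz function $\phi:\R\to\R$ and $e\in L^2(m)$ we define Lipschitz vector fields on $\X$ by
\[
Y[\phi,e](q,p)=\big(0,-W^*\phi(Wq+e)\big),\qquad
Y_N[\phi,e](q,p)=\big(0,-\Pi_NW^*\phi(W\Pi_Nq+e)\big).
\]
Equation \eqref{eq:net} reads $\dot x=\A x+Y[\rho,b(t)](x)$. For a bounded, piecewise continuous $b:[0,T]\to E$ it has a unique mild solution. We write $\Phi_T^b:\X\to\X$ for the Lipschitz map $x(0)\mapsto x(T)$.

Our assumption on the activation is a scalar analogue of the separating property in \cite{BDG}.

\begin{definition}\label{def:sep}
A Lipschitz function $\rho:\R\to\R$ is {\em separating} if it has a finite limit $c_-$ at $-\infty$ and, as $s\to+\infty$, either
\[
\rho(s)\to c_+\in\R\setminus\{c_-\}\quad\text{(sigmoid type)},\qquad\text{or}\qquad
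\rho(s)/s\to\gamma\neq0\quad\text{(rectifier type)}.
\]
\end{definition}

The logistic function, $\tanh$, ReLU, softplus and GELU are separating. Monotonicity is not required.

A closed subspace $\V\subset\HH$ is called {\em invariant} if $P_k\V\subset\V$ for all $k$. In that case $\V^\perp$ is invariant too, and $\V\cap\HH_\fin$ is dense in $\V$. We let $\mathcal F(\V)$ be the $\sigma$-algebra generated by the functions in $E+W\V$ and the null sets. The next two conditions exclude the obstructions described in the introduction.
\begin{enumerate}
\item[(C1)] If $\V$ is invariant and $(Wq)(Wq')=0$ almost everywhere for all $q\in\V$ and $q'\in\V^\perp$, then $\V=\{0\}$ or $\V=\HH$.
\item[(C2)] If $\V$ is invariant and $W^*f\in\V$ for every $\mathcal F(\V)$-measurable $f\in L^2(m)$, then $\V=\HH$.
\end{enumerate}

\begin{theorem}\label{thm:main}
In the setting above, let $\rho$ be separating. The following are equivalent.
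\begin{enumerate}
\item[(i)] The network is universal: for every compact $K\subset\X$, every continuous $F:K\to\X$ and every $\varepsilon>0$, there are $T>0$ and $b\in C_c^\infty((0,T);E)$ such that
\[
\sup_{x\in K}\norm{\Phi_T^b(x)-F(x)}<\varepsilon .
\]
\item[(ii)] The property in {\rm(i)} holds for all sets $K$ with at most two points.
\item[(iii)] Conditions {\rm(C1)} and {\rm(C2)} hold.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The running time cannot be fixed in advance, because $\Phi_T^b$ has Lipschitz constant at most $e^{CT}$, with $C$ independent of $b$. Nor can compact sets be replaced by balls. The map $\Phi_T^b-U_T$ sends bounded sets to relatively compact ones, so the maps $\Phi^b_T$ cannot approximate zero on a ball. Compare also Kuksin's non-squeezing theorem \cite{Ku}.
\end{remark}

The proof needs some preparation. We first use the bias to switch the neurons off and to make them linear. We then gain control of each eigenspace, and next of all finite dimensional Hamiltonian flows. Finally we show that a mode can be erased.

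\subsection{Attainable maps and vector fields}

Let $\SSS$ be the closure, for uniform convergence on compacts, of the set of all $\Phi_T^b$ with $T\geq0$ and $b$ a step function. Let $\cc$ be the set of globally Lipschitz vector fields $Y$ on $\X$ whose flow $e^{tY}$ belongs to $\SSS$ for every $t\geq0$. We put $\g=\cc\cap(-\cc)$. A sequence of vector fields, or of functions on $\R$, {\em converges boundedly} if it converges pointwise and its Lipschitz constants are bounded. By dominated convergence, bounded convergence of $\phi_n$ implies that of $Y[\phi_n,e]$ and $Y_N[\phi_n,e]$.

\begin{lemma}\label{lem:cont}
Let $Y_n,Y:[0,T]\times\X\to\X$ be piecewise continuous in $t$ and Lipschitz in $x$ with a common constant $L$. Let $Y_n(t,0)$ and $Y(t,0)$ be uniformly bounded. If
\[
\int_0^tY_n(s,x)\,ds\to\int_0^tY(s,x)\,ds\qquad\text{for all }t\text{ and }x,
\]
then the time $T$ flows of $Y_n$ converge to that of $Y$, uniformly on compacts.
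\end{lemma}

\begin{proof}
Let $y_n$ and $y$ be the solutions with a common initial value, and put $r_n(t)=\int_0^t(Y_n-Y)(s,y(s))\,ds$. Approximating $y$ uniformly by step functions shows that $r_n(t)\to0$ for each $t$. The $r_n$ are equi-Lipschitz, so the convergence is uniform. Gronwall's inequality gives $\norm{y_n(T)-y(T)}\leq e^{LT}\sup_t\norm{r_n(t)}\to0$. The flows are $e^{LT}$-Lipschitz, so they converge uniformly on compacts.
\end{proof}

The lemma also applies to equations $\dot x=\A x+Y(t,x)$, after the substitution $x=U_ty$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] The set $\SSS$ is closed under composition.
\item[(b)] The set $\cc$ is a convex cone and $\g$ is a vector space. Both are closed under bounded convergence.
\item[(c)] Let $Bx=B_0x+x_0$ be an invertible affine map with $B,B^{-1}\in\SSS$. If $Y\in\cc$, then $B_0^{-1}Y(B\,\cdot)\in\cc$.
\item[(d)] If $X,Y\in\g$ are linear, then $XY-YX\in\g$.
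\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F,G\in\SSS$ and let $K$ be compact. Choose a network map $\Phi$ close to $G$ on $F(K)$. Then choose a network map $\Phi'$ so close to $F$ on $K$ that $\Phi\circ\Phi'$ is close to $\Phi\circ F$. The composition is a network map, obtained by concatenating the biases.

(b) Apply Lemma~\ref{lem:cont}. For a sum $Y_1+Y_2$, alternate rapidly between $2Y_1$ and $2Y_2$.

(c) The flow of this field is $B^{-1}\circ e^{tY}\circ B$.

(d) The commutator is the norm limit of $h^{-1}(e^{hX}Ye^{-hX}-Y)$ as $h\to0$.
\end{proof}

By (b) and Riemann sums, we may also integrate continuous families in $\cc$ against nonnegative weights, and families in $\g$ against arbitrary real weights.

An affine field $Y_0(q,p)=(0,-\kappa W^*Wq-f)$, with $\kappa\in\R$ and $f\in\HH$, is called {\em stable} if $\Lambda^2+\kappa W^*W$ is positive definite. The next lemma lets us run its flow backwards.

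\begin{lemma}\label{lem:rec}
Let $Y_0$ be stable, and suppose that the flow $\Psi_t$ of $\A+Y_0$ belongs to $\SSS$ for all $t\geq0$. Then $\Psi_t\in\SSS$ for all $t\in\R$. Moreover, a Lipschitz field $Y$ belongs to $\cc$ if and only if the flow of $\A+Y_0+Y$ belongs to $\SSS$ for all $t\geq0$.
\end{lemma}

\begin{proof}
We have $\Psi_tx=x_*+V_t(x-x_*)$, where $x_*$ is the equilibrium and $V_t$ is the oscillator group of $\Lambda^2+\kappa W^*W$. This operator has compact resolvent, and $V_t$ is isometric for an equivalent norm on $\X$. Dirichlet's simultaneous approximation theorem gives $t_n\to\infty$ such that $e^{it_n\omega}\to1$ for each frequency $\omega$ of $V_t$. Hence $\Psi_{t_n-t}\to\Psi_{-t}$ uniformly on compacts, which proves the first claim.

Put $Y^s(x)=V_{-s}Y(\Psi_sx)$, and let $\Gamma_t$ be the flow of this time dependent field on $[0,t]$. By variation of constants, the flow of $\A+Y_0+Y$ is $\Psi_t\circ\Gamma_t$. It therefore belongs to $\SSS$ exactly when $\Gamma_t$ does. If all $\Gamma_t\in\SSS$, then $(\Gamma_{t/n})^n\to e^{tY}$ by Lemma~\ref{lem:cont}, so $Y\in\cc$. Conversely, if $Y\in\cc$, then every $Y^s\in\cc$ by Lemma~\ref{lem:cone}(c). Freezing $s$ on short intervals and using Lemma~\ref{lem:cont} gives $\Gamma_t\in\SSS$.
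\end{proof}

From now on $\rho$ is separating. Let $\mathcal C$ be the set of Lipschitz functions $\phi$ such that $Y[\phi,e]\in\cc$ for every $e\in E$. It is a convex cone and is closed under bounded convergence. It is invariant under translations of the argument, because $E$ contains the constants.

\begin{lemma}\label{lem:affine}
We have $U_t\in\SSS$ for all $t\in\R$. The cone $\mathcal C$ contains all affine functions. It also contains a function $\psi$ such that $\psi(rs)/r\to\gamma s_+$ as $r\to+\infty$, for some $\gamma\neq0$.
\end{lemma}

\begin{proof}
Take the constant bias $-n$ and let $n\to\infty$. By Lemma~\ref{lem:cont}, the flow of $\A+Y_0$ with $Y_0=Y[c_-,0]$ belongs to $\SSS$ for $t\geq0$. Lemma~\ref{lem:rec}, applied to the flows with constant bias $e\in E$, gives $\rho-c_-\in\mathcal C$.

Suppose that $\phi\in\mathcal C$ is affine, and put $Y=Y[\phi,e]$ with $e\in E$. For small $\delta>0$ the field $Y_0+\delta Y$ is stable, and by Lemma~\ref{lem:rec} the forward flow of $\A+Y_0+\delta Y$ lies in $\SSS$. Apply that lemma again, with base field $Y_0+\delta Y$ and perturbation $-\delta Y$. It gives $-Y\in\cc$. So the affine elements of $\mathcal C$ form a vector space.

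In the sigmoid case $\rho(s+n)-c_-\to c_+-c_-$ boundedly. In the rectifier case $(\rho(s+n)-c_-)/n\to\gamma$ boundedly. Thus $\mathcal C$ contains all constants. In particular $-Y_0\in\cc$, and Lemma~\ref{lem:rec} yields $U_t\in\SSS$, first for $t\geq0$ and then for all $t$.

In the rectifier case take $\psi=\rho-c_-$. In the sigmoid case $\rho$ is bounded. The functions $\int_{-n}^0(\rho(s+\beta)-\rho(\beta))\,d\beta$ lie in $\mathcal C$, vanish at zero, and have derivative $\rho(s)-\rho(s-n)$. They converge boundedly to
\[
\psi(s)=\int_0^s(\rho(\beta)-c_-)\,d\beta ,
\]
which has the required property with $\gamma=c_+-c_-$.

Finally, the functions $n^{-1}\int_0^n(\psi(s+\beta)-\psi(\beta))\,d\beta$ lie in $\mathcal C$, vanish at zero, and have derivative $(\psi(s+n)-\psi(s))/n$. They converge boundedly to $\gamma s$. Hence $\mathcal C$ contains all affine functions.
\end{proof}

\subsection{Control of the eigenspaces}

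Averaging over $U_t$ alone does not separate resonant frequencies. The next proof adds a second family of frequencies, which tend to zero, and removes the modes one group at a time.

\begin{lemma}\label{lem:sl2}
Assume {\rm(C1)}. For every $k$ and every matrix in $SL_2(\R)$, the map that applies this matrix to the pair $(P_kq,P_kp)$ and fixes the other components belongs to $\SSS$.
\end{lemma}

\begin{proof}
Identify $\X$ with the complexification of $\HH$ by $z=\Lambda q+ip$, so that $U_t=e^{-it\Lambda}$. Put $S=W^*W$. By Lemma~\ref{lem:affine}, $\g$ contains the real-linear field
\[
Xz=-\tfrac i2S\Lambda^{-1}(z+\bar z),
\]
which is $(q,p)\mapsto(0,-Sq)$. We shall take means of uniformly bounded families of conjugates of $X$ over expanding intervals or squares. These means converge strongly and can be computed term by term, as one checks on each eigenspace. By Lemma~\ref{lem:cone} their limits belong to $\g$.

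The mean of $U_{-t}XU_t$ is $-iD$, where
\[
D=\sum_k(2\lambda_k)^{-1}P_kSP_k .
\]
The operator $D$ is compact and nonnegative, and it commutes with $\Lambda$. It is injective, since an eigenvector $v$ of $\Lambda$ with $Wv=0$ would span a subspace violating (C1). Let $Q_1,Q_2,\dots$ be the projections onto the joint eigenspaces of $(D,\Lambda)$, with eigenvalues $(d_j,\mu_j)$. Since $d_j>0$ and $D$ is compact, we can list these pairs in strictly decreasing lexicographic order. Note that $Q_jSQ_j=2\mu_jd_jQ_j$.

We prove by induction on $r$ that $\g$ contains the fields
\begin{equation}\label{eq:three}
z\mapsto Q_r\bar z,\qquad z\mapsto iQ_r\bar z,\qquad z\mapsto iQ_rz .
\end{equation}
Put $\nu_j=0$ for $j<r$ and $\nu_j=(d_j,\mu_j)$ for $j\geq r$. For $\tau\in\R^2$ let $\theta_j=\nu_j\cdot\tau$ and $R_\tau=\sum_je^{-i\theta_j}Q_j$. This map is a product of $e^{-i\tau_1D}$, $U_{\tau_2}$ and rotations of the first $r-1$ joint eigenspaces. By the induction hypothesis, $R_\tau^{\pm1}\in\SSS$. We have
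\[
R_\tau^{-1}XR_\tau z=-\frac i2\sum_{j,l}Q_jS\Lambda^{-1}Q_l
\big(e^{i(\theta_j-\theta_l)}z+e^{i(\theta_j+\theta_l)}\bar z\big).
\]
Multiply by $2\cos(2\theta_r-\alpha)$, where $\alpha\in\R$, and take the mean over $\tau$. A term survives only if its frequency $\nu_j-\nu_l$ or $\nu_j+\nu_l$ equals $\pm2\nu_r$. In the lexicographic order we have $0\leq\nu_j<\nu_r$ for $j\neq r$. So the only survivor is the second term with $j=l=r$, and the mean is
\[
z\mapsto-ie^{i\alpha}d_rQ_r\bar z .
\]
This gives the first two fields in \eqref{eq:three}. Their commutator is $-2iQ_r$, which completes the induction.

Now sum \eqref{eq:three} over the finitely many $r$ with $\mu_r=\lambda_k$. The three resulting fields span the traceless $2\times2$ matrices acting on $(P_kq,P_kp)$. Their exponentials generate $SL_2(\R)$.
\end{proof}

\begin{lemma}\label{lem:scale}
Assume {\rm(C1)}.
\begin{enumerate}
\item[(a)] Let $f:\HH\to\HH$ be Lipschitz, and let $M=\sum_{k\leq N}m_kP_k$ with $m_k\in\R$. If $(0,-f(q))\in\cc$, then $(0,-Mf(Mq))\in\cc$.
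\item[(b)] We have $Y_N[\phi,e]\in\g$ for all $N$, all $e\in E$ and all Lipschitz $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $M$ is a strong limit of uniformly bounded operators $M'=\sum_km_k'P_k$ in which all $m_k'\neq0$ and all but finitely many equal $1$. By Lemma~\ref{lem:sl2}, the map $(q,p)\mapsto(M'q,M'^{-1}p)$ and its inverse lie in $\SSS$. Conjugation by this map gives the field $(0,-M'f(M'q))$. Now pass to the limit.

(b) Let $\mathcal C_N$ be the cone of Lipschitz $\phi$ such that $Y_N[\phi,e]\in\cc$ for all $e\in E$. It is translation invariant and closed under bounded convergence. By (a) with $M=\Pi_N$, it contains $\mathcal C$. Applying (a) with $M=r\Pi_N$ to $Y_N[\phi,re]$ shows that it is invariant under $\phi(s)\mapsto r\phi(rs)$, for every real $r$.

It therefore contains $r^{-2}\cdot r\psi(rs)$ for $r>0$, and hence the limit $\gamma s_+$. Taking $r=-1$, it contains $-\gamma(-s)_+=\gamma s-\gamma s_+$. Since it contains the affine functions, it contains both $s_+$ and $-s_+$. So it contains every piecewise linear function with finitely many knots. Every Lipschitz function is a bounded limit of these.
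\end{proof}

Condition (C2) now enlarges the set of biases.

\begin{lemma}\label{lem:bias}
Assume {\rm(C1)} and {\rm(C2)}. Then $Y_N[\phi,Wv]\in\g$ for all $N$, all $v\in\HH_\fin$ and all Lipschitz $\phi$.
\end{lemma}

\begin{proof}
Let $\V$ be the set of $v\in\HH$ for which the constant field $(0,v)$ lies in $\g$. It is a closed subspace, and it is invariant by Lemma~\ref{lem:scale}(a). Let $v\in\V\cap\HH^{N'}$. By Lemma~\ref{lem:sl2} we may conjugate with $(q,p)\mapsto(p,-q)$ on $\X^{N'}$, so the translations by $\pm(v,0)$ lie in $\SSS$. Conjugating $Y_{N'}[\phi,e]$ by such a translation gives $Y_{N'}[\phi,e+Wv]\in\g$ for $e\in E$. We may take $N'\geq N$ and apply Lemma~\ref{lem:scale}(a) with $M=\Pi_N$. Hence
\begin{equation}\label{eq:bias}
Y_N[\phi,e]\in\g\qquad\text{for all $N$ and all }e\in E':=E+W(\V\cap\HH_\fin).
\end{equation}

Apply Lemma~\ref{lem:scale}(a) to \eqref{eq:bias} with $M=\delta\Pi_N$, divide by $\delta$, and let $\delta\downarrow0$. This gives $\Pi_NW^*\phi(e)\in\V$ for all $N$, and so $W^*\phi(e)\in\V$.

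The functions $\cos e$ and $\sin e$, $e\in E'$, span a dense subspace of $L^2(\mathcal F(\V))$. Indeed, let $f$ in this space be orthogonal to them. For $e_1,\dots,e_n\in E'$, the image of the measure $f\,dm$ under $(e_1,\dots,e_n)$ has zero Fourier transform and therefore vanishes. Since $E'$ generates $\mathcal F(\V)$ up to null sets, $f=0$.

It follows that $W^*L^2(\mathcal F(\V))\subset\V$. By (C2) we have $\V=\HH$, and \eqref{eq:bias} proves the claim.
\end{proof}

\subsection{Hamiltonian flows and erasure}

We use the symplectic form $\varpi((q,p),(q',p'))=\ip q{p'}-\ip p{q'}$. A smooth function $h$ on $\X^N$ has Hamiltonian field $(\nabla_ph,-\nabla_qh)$. We extend its flow to $\X$ by fixing the remaining modes. For $v\in\X^N$, the field of $h(x)=g(\varpi(v,x))$ is $g'(\varpi(v,x))\,v$.

\begin{proposition}\label{prop:ham}
Assume {\rm(C1)} and {\rm(C2)}. If $h\in C^\infty(\X^N)$ has a complete Hamiltonian flow, then this flow belongs to $\SSS$ at all times.
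\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of $v\in\X_\fin$ such that
\[
x\mapsto\cos\big(\xi\,\varpi(v,x)+\theta\big)\,v
\]
belongs to $\g$ for all $\xi\neq0$ and $\theta\in\R$. It is closed under scalar multiplication, and each $\mathcal R\cap\X^N$ is closed. By Lemma~\ref{lem:cone}(c), it is preserved by every linear symplectic map $B$ with $B\X_\fin=\X_\fin$ and $B^{\pm1}\in\SSS$.

Put $A=\{a\in\HH_\fin:(0,a)\in\mathcal R\}$. If $a\in A$, then $(a,0)\in\mathcal R$ by Lemma~\ref{lem:sl2}, and $P_ka\in A$ by Lemma~\ref{lem:scale}(a). We shall prove that $\mathcal R=\X_\fin$.

{\em Step 1: isolating one neuron.} Fix $N$. There is $w\in L^2(m;\HH^N)$ such that $W\Pi_Nq=\ip wq$ and $\Pi_NW^*f=\int fw\,dm$. We claim that $w\in A$ almost everywhere.

Use Lemma~\ref{lem:bias} with $\phi(s)=\cos(\xi s+\theta)$ and with the biases $Wv/\xi$, $v\in\HH^N$. Taking linear combinations, we find that $\g$ contains
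\begin{equation}\label{eq:chi}
(q,p)\mapsto\Big(0,\int\chi(w)\cos\big(\xi\ip wq+\theta\big)\,w\,dm\Big)
\end{equation}
whenever $\chi$ is a finite linear combination of functions $\cos(\ip\cdot v+\theta')$ on $\HH^N$. As a function of $q\in\HH$, the integral has Lipschitz constant at most $|\xi|\int|\chi(w)|\norm w^2dm$.

Every $\chi\in C_c(\HH^N)$ is a pointwise limit of uniformly bounded combinations of this kind: periodise with a large period and take Fej\'er means. So \eqref{eq:chi} lies in $\g$ for these $\chi$ too. Let $a$ be in the support of the image of $m$ under $w$. Choose $\chi\geq0$ supported in shrinking balls around $a$, with $\int\chi(w)\,dm=1$. In the limit we obtain $a\in A$, and the claim follows. Since $W\neq0$ by (C1), we also see that $A\neq\{0\}$.

{\em Step 2: combining neurons.} Let $v\in\mathcal R$. As $\xi\to0$, the fields $\xi^{-1}\sin(\xi\varpi(v,x))v$ converge boundedly to $\varpi(v,x)v$. Thus the symplectic maps
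\[
x\mapsto x+t\,\varpi(v,x)\,v,\qquad t\in\R,
\]
lie in $\SSS$ and preserve $\mathcal R$. This has the following consequence:
\begin{equation}\label{eq:extend}
\text{if $Z\subset\mathcal R$ is a subspace and $\varpi(v,z_0)\neq0$ for some $z_0\in Z$, then $Z+\R v\subset\mathcal R$.}
\end{equation}
Indeed, $z+\R v\subset\mathcal R$ for each $z\in Z$ with $\varpi(v,z)\neq0$. Any other $z\in Z$ is the limit of the vectors $z+\delta z_0$, which lie in a common $\X^N$.

Call a subspace $\mathcal L\subset\HH_\fin$ {\em good} if $\mathcal L\times\mathcal L\subset\mathcal R$. By \eqref{eq:extend}, the line $\R a$ is good for every $a\in A$. If $\mathcal L$ is good and $a\in A$ is not orthogonal to it, then $\mathcal L+\R a$ is good; to see this, apply \eqref{eq:extend} first with $v=(0,a)$ and then with $v=(a,0)$. By Zorn's lemma there is a maximal good subspace $\mathcal L\neq\{0\}$. Every element of $A$ lies in $\mathcal L$ or in $\mathcal L^\perp$.

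If $a\in\mathcal L$, then $P_ka\in A$, and $P_ka$ is either zero or not orthogonal to $a$. So $P_ka\in\mathcal L$, and $\overline{\mathcal L}$ is invariant. For $q\in\mathcal L\cap\HH^N$ and $q'\in\mathcal L^\perp\cap\HH^N$, Step 1 gives
\[
(Wq)(Wq')=\ip wq\ip w{q'}=0\quad\text{almost everywhere.}
\]
By density, the product vanishes for all $q\in\overline{\mathcal L}$ and $q'\in\mathcal L^\perp$. Condition (C1) implies $\overline{\mathcal L}=\HH$. Since the eigenspaces are finite dimensional and $P_k\mathcal L\subset\mathcal L$, we conclude that $\mathcal L=\HH_\fin$. Hence $\mathcal R=\X_\fin$.

{\em Step 3: general Hamiltonians.} By Fourier inversion, $h\in C_c^\infty(\X^N)$ is a superposition of the functions $\cos\varpi(v,x)$ and $\sin\varpi(v,x)$, $v\in\X^N$, with rapidly decreasing weights. Its Hamiltonian field is therefore a bounded limit of elements of $\g$, and so it lies in $\g$. For general $h$ with a complete flow, the trajectories from a compact set stay bounded over a finite time interval. Cutting off $h$ outside a large ball does not change them.
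\end{proof}

Fix an orthonormal basis of eigenvectors of $\Lambda$, with eigenvalues $\omega_1\leq\omega_2\leq\cdots$, and denote the corresponding coordinates by $(q_n,p_n)$. The next lemma is the step that has no finite dimensional counterpart.

\begin{lemma}\label{lem:erase}
Assume {\rm(C1)} and {\rm(C2)}. For each $j$, the map that sets $q_j$ and $p_j$ to zero and fixes all other coordinates belongs to $\SSS$.
\end{lemma}

\begin{proof}
A rotation of the $j$th mode is a Hamiltonian flow, so it suffices to erase $p_j$. Let $K$ be compact, with $|p_j|\leq R$ on $K$, and let $0<\eta<1$. By compactness there is $n>j$ with $\omega_n\geq1$ and $\omega_n^2q_n^2+p_n^2\leq\eta^6$ on $K$. Introduce canonical coordinates and two constants by
\[
Q=\omega_n^{1/2}q_n,\qquad P=\omega_n^{-1/2}p_n,\qquad r=\eta\,\omega_n^{-1/2},\qquad\alpha=\eta r .
\]
The norm of the $n$th mode is $\omega_n^{1/2}(Q^2+P^2)^{1/2}$, and $Q^2+P^2\leq\eta^2\alpha^2$ on $K$.

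Apply the time one flow of $h_1$ and then that of $h_2$, where
\[
h_1=(r+\alpha p_j)P,\qquad h_2=\frac{q_j\,(Q^2+P^2-r^2)}{2\alpha r}.
\]
The first flow replaces $Q$ by $Q+r+\alpha p_j$ and $q_j$ by $q_j+\alpha P$. The second keeps $q_j$ fixed, rotates $(Q,P)$ about the origin, and subtracts $(Q^2+P^2-r^2)/(2\alpha r)$ from $p_j$. Both flows are complete, so their composition lies in $\SSS$ by Proposition~\ref{prop:ham}.

In terms of the initial values, the final $j$th momentum is
\[
p_j-\frac{(r+\alpha p_j+Q)^2+P^2-r^2}{2\alpha r}
=-\frac Q\alpha-\frac{(\alpha p_j+Q)^2+P^2}{2\alpha r}.
\]
On $K$ its absolute value is at most $\eta+\frac\eta2((R+1)^2+1)$. The coordinate $q_j$ has moved by $\alpha|P|\leq\eta$. The $n$th mode has initial norm at most $\eta$, and final norm at most
\[
\omega_n^{1/2}\big(r+\alpha(R+1)\big)\leq(R+2)\eta .
\]
No other mode has changed. Thus the composition is within $C\eta$ of the desired map on $K$, where $C$ depends only on $R$ and $\omega_j$.
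\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii).

Suppose that (C2) fails for $\V$. For $q\in\V$ and $e\in E$, the function $\rho(Wq+e)$ is $\mathcal F(\V)$-measurable, so $W^*\rho(Wq+e)\in\V$. The solution starting at zero therefore stays in the proper closed subspace $\X\cap(\V\times\V)$, whatever the bias. Hence (ii) fails.

Suppose that (C1) fails for $\V$. For $v\in\V$, $q\in\HH$ and $e\in E$, we can write
\[
\rho(Wq+Wv+e)-\rho(Wq+e)=a\cdot Wv
\]
with a bounded function $a$. The vector $W^*(a\cdot Wv)$ is orthogonal to $\V^\perp$. So the $\V^\perp$-component of the solution satisfies a closed equation. Two distinct inputs with the same $\V^\perp$-component then have outputs with the same $\V^\perp$-component, and again (ii) fails.

Now assume (iii). Let $\pi_n$ be the projection of $\X$ onto the first $n$ modes. Erasing the modes $n+1,\dots,n'$ and letting $n'\to\infty$ shows that $\pi_n\in\SSS$. Let $v_1,\dots,v_{2n}$ be a basis of $\pi_n\X$, and let $G=\sum_iG_iv_i$ with $G_i\in C_c^\infty(\pi_n\X)$. We claim that $G\circ\pi_n\in\SSS$.

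Write $y=\pi_nx$, and let $(\bar q_i,\bar p_i)$, $1\leq i\leq2n$, be the coordinates of the next $2n$ modes. Compose the following five maps in $\SSS$.
\begin{enumerate}
\item Apply $\pi_n$. Afterwards $\bar q=\bar p=0$.
\item Apply the time one flow of $-\sum_i\bar q_iG_i(y)$. This flow is complete and keeps $\bar q$ constant. Since $\bar q=0$, it fixes $y$ and produces $\bar p_i=G_i(y)$.
\item Erase the first $n$ modes.
\item Apply the time one flow of $\sum_i\bar p_i\,\varpi(v_i,y)$. This linear flow keeps $\bar p$ constant and moves $y$ from zero to $\sum_i\bar p_iv_i$.
\item Apply $\pi_n$.
\end{enumerate}
The result is $G\circ\pi_n$, as claimed.

Given $F$ and $K$, extend $F$ continuously to $\X$ by Dugundji's theorem. Then $\pi_n\circ F\circ\pi_n\to F$ uniformly on $K$. On the finite dimensional compact set $\pi_nK$, the map $\pi_n\circ F$ is a uniform limit of maps $G$ as above. So $F$ is approximated on $K$ by maps $\Phi_T^b$ with step biases. A step bias is an almost everywhere limit of uniformly bounded biases in $C_c^\infty((0,T);E)$. Lemma~\ref{lem:cont} now gives (i).
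\end{proof}

\subsection{Networks with a single neuron}

Let $\Omega$ be one point, $Wq=\ip aq$ and $E=\R$. The nonlinearity then has the rank one form \eqref{eq:rankone}.

\begin{corollary}\label{cor:one}
Let $\Lambda$ be as above, let $a\in\HH$, and let $\rho$ be separating. The network
\[
\ddot q+\Lambda^2q+\rho\big(\ip aq+b(t)\big)\,a=0,\qquad b(t)\in\R,
\]
is universal if and only if every eigenvalue of $\Lambda$ is simple and $P_ka\neq0$ for every $k$.
\end{corollary}

\begin{proof}
Condition (C2) says that $\HH$ is the only invariant subspace containing $a$. This means that $P_ka$ spans $P_k\HH$ for each $k$. In that case $Wv\neq0$ for every eigenvector $v$. Every nonzero invariant subspace contains an eigenvector, so (C1) holds as well.
\end{proof}

\begin{example}\rm
Consider a string with fixed ends, so that $\HH=L^2(0,\pi)$, $\Lambda^2=-\partial_x^2$ and $\lambda_k=k$. Let $a$ be the indicator function of $(0,\ell)$, where $0<\ell<\pi$. Its sine coefficients are proportional to $(1-\cos k\ell)/k$. The string is therefore universal if and only if $\ell/\pi$ is irrational. Here the frequencies are completely resonant, and the neuron may be attached to an arbitrarily short piece of the string.
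\end{example}

\section{Approximation for general domain and codomain}\label{sec:general}

We return to the problem of \cite{BDG}, the approximation of maps from a Fr\'echet space to a Banach space. The input and output layers can be frozen too.

\begin{theorem}\label{thm:general}
Assume that $\rho$ is separating and that {\rm(C1)} and {\rm(C2)} hold. Let $\ZZ$ be a real Fr\'echet space and $\Y$ a real Banach space. Let $J:\ZZ\to\X$ and $C:\X\to\Y$ be continuous linear maps, with $J$ injective and $C$ of dense range. Then the maps $C\circ\Phi_T^b\circ J$ are dense in $C(\ZZ;\Y)$ for uniform convergence on compacts.
\end{theorem}

\begin{proof}
Let $f\in C(\ZZ;\Y)$ and let $K\subset\ZZ$ be compact. A partition of unity on $K$ approximates $f$ uniformly by a finite sum $\sum_i\chi_iy_i$, with $\chi_i\in C(K;\R)$ and $y_i\in\Y$. Since $C$ has dense range, we may take $y_i=Cx_i$. The map $J$ is a homeomorphism of $K$ onto $JK$. Apply Theorem~\ref{thm:main} on $JK$ to $F=\sum_i(\chi_i\circ J^{-1})\,x_i$.
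\end{proof}

Such maps $J$ and $C$ exist for all nonzero separable Banach spaces. Let $(g_n)$ be an orthonormal basis of $\X$. Choose unit functionals $\ell_n$ that separate the points of $\ZZ$, and a sequence $(y_n)$ dense in the unit sphere of $\Y$. Then take
\[
Jz=\sum_n2^{-n}\ell_n(z)\,g_n,\qquad Cx=\sum_n2^{-n}\ip x{g_n}\,y_n .
\]

\section{Approximation with finite dimensional networks}\label{sec:finite}

We now truncate to $\X^N$ and discretise time. For a step $h>0$ and biases $b_0,\dots,b_{L-1}\in E$, consider the network with $L$ layers
\begin{equation}\label{eq:rnn}
x_0=\Pi_Nx,\qquad x_{k+1}=U_h\big(x_k+h\,Y_N[\rho,b_k](x_k)\big),
\end{equation}
where $\Pi_N$ acts on both components of $x$. All layers have the same weights.

\begin{theorem}\label{thm:finite}
Assume that $\rho$ is separating and that {\rm(C1)} and {\rm(C2)} hold. Let $K\subset\X$ be compact, $F:K\to\X$ continuous and $\varepsilon>0$. There is $T>0$ such that, for all sufficiently large $N$ and $L$, the network \eqref{eq:rnn} with $h=T/L$ and suitable biases satisfies
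\[
\sup_{x\in K}\norm{x_L-F(x)}<\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $T$ and $b$ from Theorem~\ref{thm:main}, with tolerance $\varepsilon/2$, and put $b_k=b(kh)$. The field $Y_N[\rho,b_k]$ depends only on $q$ and changes only $p$. Its time $h$ flow is therefore exactly $x\mapsto x+hY_N[\rho,b_k](x)$. It follows that $U_{-T}x_L$ is the value at time $T$ of the solution of
\[
\dot y=U_{-kh}Y_N[\rho,b_k](U_{kh}y)\quad\text{for }kh\leq t<(k+1)h,\qquad y(0)=\Pi_Nx .
\]
As $N,L\to\infty$, the right-hand side converges boundedly to $U_{-t}Y[\rho,b(t)](U_ty)$. Also $\Pi_Nx\to x$ uniformly on $K$. By Lemma~\ref{lem:cont}, $x_L\to\Phi_T^b(x)$ uniformly on $K$.
\end{proof}

\begin{example}\rm
In Corollary~\ref{cor:one} take $\lambda_j=j$, let $a$ have coordinates $1/j$, and let $\rho$ be the ReLU. In the coordinates $z_j=jq_j+ip_j$, the $k$th layer is
\[
z_j\longmapsto e^{-ijh}\bigg(z_j-\frac{ih}{j}\Big(\sum_{l=1}^N\frac{\operatorname{Re}z_l}{l^2}+b_k\Big)_+\bigg),\qquad j=1,\dots,N .
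\]
This recurrent network has a diagonal unitary transition matrix, one ReLU, and one trainable number per layer. As $N$, $L$ and $h$ vary, it approximates every continuous map of $\ell^2(\C)$ into itself, uniformly on compact sets.
\end{example}

\section{Nonlinear wave equations}\label{sec:wave}

Let $M$ be a smooth, closed, connected Riemannian manifold of positive dimension. Put $\HH=L^2(M)$ and $\Lambda^2=1-\Delta$, so that $\X=H^1(M)\times L^2(M)$. For a continuous function $c\geq0$ we consider
\begin{equation}\label{eq:kg}
\partial_t^2u-\Delta u+u+c(x)\rho(u)=\theta(t).
\end{equation}
The force does not depend on $x$. We use Aronszajn's unique continuation theorem \cite{Ar} in the following form: a nonzero eigenfunction of $\Delta$ does not vanish on any nonempty open subset of $M$.

\begin{theorem}\label{thm:wave}
Let $\rho$ be separating.
\begin{enumerate}
\item[(a)] Suppose that the eigenfunctions $P_kc$, $k\geq1$, separate the points of $M$. Then for every compact $K\subset\X$, every continuous $F:K\to\X$ and every $\varepsilon>0$, there are $T>0$ and $\theta\in C_c^\infty((0,T);\R)$ such that every solution of \eqref{eq:kg} with initial state in $K$ satisfies
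\[
\big\lVert(u,\partial_tu)(T)-F\big((u,\partial_tu)(0)\big)\big\rVert_{H^1\times L^2}<\varepsilon .
\]
\item[(b)] Let $\chi\geq0$ be continuous and not identically zero. The hypothesis of {\rm(a)} holds for $c=\chi f$, for all $f$ in a residual subset of the strictly positive functions in $C(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\Omega=M$ and $dm=c\,d\mathrm{vol}$. Let $W$ be the natural map $L^2(M)\to L^2(m)$, so that $W^*f=cf$, and let $E$ be the constants. If $q$ solves \eqref{eq:net} with $b\in C_c^\infty((0,T);\R)$, then $u=q+b$ solves \eqref{eq:kg} with $\theta=\ddot b+b$. The two solutions have the same states at times $0$ and $T$. It remains to check (C1) and (C2). Note that the open set $\{c>0\}$ is nonempty.

If (C1) failed, there would be nonzero eigenfunctions in $\V$ and in $\V^\perp$ whose product vanishes on $\{c>0\}$. One of them would vanish on a nonempty open set, which is impossible.

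Let $\V$ be as in (C2). It contains $W^*1=c$, and hence every $P_kc$. These countably many continuous functions separate the points of the compact space $M$, so they generate its Borel $\sigma$-algebra. Thus $cf\in\V$ for every bounded Borel function $f$. An eigenfunction in $\V^\perp$ must then vanish on $\{c>0\}$. Hence $\V^\perp=\{0\}$.

(b) Fix $x_0\neq y_0$ in $M$. The distribution $\delta_{x_0}-\delta_{y_0}$ is not smooth, so $g_k=P_k(\delta_{x_0}-\delta_{y_0})$ is nonzero for infinitely many $k$. Choose $n=2\dim M+1$ such indices $k_1,\dots,k_n$.

The functions $\chi g_{k_i}$ are linearly independent. Indeed, suppose that a linear combination of the $g_{k_i}$ vanishes on $\{\chi>0\}$. Applying polynomials in $\Delta$ shows that each term vanishes there, and unique continuation shows that each coefficient is zero.

Define
\[
\Theta(f;x,y)=\big(P_{k_i}(\chi f)(x)-P_{k_i}(\chi f)(y)\big)_{i=1}^n\in\R^n .
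\]
This is linear and continuous in $f$, and smooth in $(x,y)$. At $(x_0,y_0)$ its components are $\int_Mf\chi g_{k_i}$. So there is an $n$-dimensional subspace $\mathcal L\subset C(M)$ on which $\Theta(\cdot\,;x,y)$ is invertible for all $(x,y)$ near $(x_0,y_0)$. Let $O$ be a small compact neighbourhood of $(x_0,y_0)$ within this region.

The set of $f$ for which $\Theta(f;\cdot)$ has no zero in $O$ is open. It is also dense. For given $f$, the $l\in\mathcal L$ for which $\Theta(f+l;\cdot)$ has a zero in $O$ form the image of $O$ under a smooth map into $\mathcal L$. This image has measure zero, because $n>2\dim M$. Countably many such sets $O$ cover the complement of the diagonal in $M\times M$. Intersecting the corresponding open dense sets proves (b).
\end{proof}

\begin{example}\rm
On the circle take $c(x)=4+\cos x+\sin2x+\sin3x$. The functions $\cos x$, $\sin2x$ and $\sin3x$ separate points, so \eqref{eq:kg} is universal for every separating $\rho$. For constant $c$ it is not universal, because the solution starting at rest stays spatially constant.
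\end{example}

\begin{remark}\rm
The corresponding heat equation $\partial_tu-\Delta u+u+c\rho(u)=\theta(t)$ is never universal. By the comparison principle, ordered inputs have ordered outputs for every force. For waves, Definition~\ref{def:sep} excludes periodic and superlinear nonlinearities, so our results do not cover the sine-Gordon equation or the cubic Klein--Gordon equation. They also do not cover damped systems, for which the recurrence in Lemma~\ref{lem:rec} fails.
\end{remark}

\end{document}
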